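# A Short Proof of the Lopsided Convergence Theorem in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Royset and Wets showed that lopsided convergence of bifunctions on metric spaces, understood along subsequences, confines the outer limit of the hypographs of their inf-projections to the limiting hypograph. This is the property that Polak's consistent approximations require of optimality functions. Ancillary tightness then yields hypo-convergence, and tightness yields convergence of maxinf-values. We prove all three statements from the definitions, without the theory of epi-convergence and without separate cases for infinite values. The first is one chain of inequalities, the second is one use of compactness, and the third is an instance of the second.

**Keywords** lopsided convergence, inf-projections, hypo-convergence, optimality functions, consistent approximations

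**Mathematics Subject Classification** 90C46 · 49J53

## 1 Introduction

When an optimization problem is replaced by approximations, one wants nearly stationary points of the approximations to cluster only at stationary points of the problem itself. Polak [8] handles this question with *optimality functions*, which measure the failure of stationarity. Such a function is often an inf-projection $x\mapsto\inf_y F(x,y)$, so the question becomes one of passing to the limit under an infimum.

Lopsided convergence is designed for this passage. It originates with Attouch and Wets [2], and Jofré and Wets [5,6] developed it for finite-valued bifunctions in finite dimensions. Royset and Wets [12] carried it to metric spaces and connected it to optimality functions; they later treated domains that are not products [13]. A parallel line of work studies marginal functions through separate assumptions on objectives and feasible sets; see Lignola and Morgan [7] and the recent finite-dimensional results of Cotrina, Fierro, and López [3].

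The main result of [12] is the containment of inf-projections, Theorem 4.1, which is restated for optimality functions as Proposition 5.1 and strengthened under tightness in Theorems 4.2 and 4.3. Containment is proved there in three cases, two of them by contradiction. The strengthened forms follow the route of [5]. One first shows that slices of the bifunctions epi-converge, and then twice invokes a characterization of tight epi-convergence whose proof is left to [5].

In this paper, we prove these results together, in arbitrary metric spaces and with no auxiliary result. As in the proof of [12, Theorem 4.1], the definition of lopsided convergence is applied along subsequences; Example 4.2 shows that this cannot be avoided. Three changes shorten the argument. First, we estimate at every $y$ and take the infimum last, so no near-minimizer is chosen and the three cases merge. Second, we bound the slices below on a compact set by a constant, so their epi-convergence is not needed. Third, we admit infinite values, so the inf-projections can themselves be treated as bifunctions and the theorem can be applied to its own conclusion.

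The ingredients are classical, and our contribution is their arrangement. The two estimates are of the kind used for convergence of infima under epi- or $\Gamma$-convergence [1,4,10], and extension by $\pm\infty$ is a standard device for saddle functions [9, Section 33]. Our step-by-step comparison is with the argument of [5] as it is presented in [12]. We have not made such a comparison with [2,3,7,13], whose settings differ.

Section 2 recalls what consistency requires. Section 3 contains the theorem and its complete proof. Section 4 returns to optimality functions and gives three examples.

## 2 Optimality Functions and Consistent Approximations

Let $\mathcal X$ and $\mathcal Y$ be metric spaces and $\overline{\mathbb R}:=[-\infty,\infty]$, with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The letter $N$ always denotes an infinite subset of $\mathbb N$, and $\to^N$ denotes convergence along $N$.

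The *outer limit* $\limsup S^\nu$ of a sequence of sets consists of the limits of points $s^\nu\in S^\nu$ chosen along some $N$. The *inner limit* $\liminf S^\nu$ consists of the limits of such points chosen for all large $\nu$. The sets *set-converge* to $S$ if $\limsup S^\nu\subset S\subset\liminf S^\nu$. For $g:X\to\overline{\mathbb R}$ with $X\subset\mathcal X$, and for $\varepsilon\ge0$, we write

$$\operatorname{hypo}g:=\{(x,\alpha)\in X\times\mathbb R:\alpha\le g(x)\},\qquad \varepsilon\text{-}\operatorname{argmax}g:=\{x\in X:g(x)\ge\sup\nolimits_X g-\varepsilon\}.$$

The remaining notions of this section are used only in Section 4. Consider objectives $f:C\to\mathbb R$ and $f^\nu:C^\nu\to\mathbb R$ on nonempty subsets of $\mathcal X$, and put $f=\infty$ outside $C$. The functions $f^\nu$ *epi-converge* to $f$ if $\liminf f^\nu(x^\nu)\ge f(x)$ whenever $C^\nu\ni x^\nu\to x$, and each $x\in C$ admits such a sequence with $f^\nu(x^\nu)\to f(x)$. An *optimality function* for $f$ is an upper semicontinuous $\theta:X\to[-\infty,0]$, with $C\subset X\subset\mathcal X$, that vanishes at the local minimizers of $f$ on $C$. We put $\theta=-\infty$ outside $X$.

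**Definition 2.1 (weak consistency [8,12])** Let $\theta^\nu:X^\nu\to[-\infty,0]$ and $\theta:X\to[-\infty,0]$ be optimality functions for $f^\nu$ and $f$. The pairs $(f^\nu,\theta^\nu)$ are weakly consistent approximations of $(f,\theta)$ if $f^\nu$ epi-converges to $f$ and

$$\limsup\theta^\nu(x^\nu)\le\theta(x)\quad\text{whenever }X^\nu\ni x^\nu\to x\in\mathcal X.\tag{1}$$

## 3 Lopsided Convergence

Let $X,X^\nu\subset\mathcal X$ and $Y,Y^\nu\subset\mathcal Y$ be nonempty, and consider bifunctions $F:X\times Y\to\overline{\mathbb R}$ and $F^\nu:X^\nu\times Y^\nu\to\overline{\mathbb R}$. We extend $F$ to $\mathcal X\times\mathcal Y$ by

$$F(x,y):=-\infty\ \text{ if }x\notin X,\qquad F(x,y):=\infty\ \text{ if }x\in X,\ y\notin Y.\tag{2}$$

The inf-projections and maxinf-values are

$$h(x):=\inf_{y\in Y}F(x,y),\qquad h^\nu(x):=\inf_{y\in Y^\nu}F^\nu(x,y),\qquad v:=\sup_X h,\qquad v^\nu:=\sup_{X^\nu}h^\nu.$$

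By (2), $h=-\infty$ outside $X$, and $h(x)\le F(x,y)$ on all of $\mathcal X\times\mathcal Y$. A *maxinf-point* of $F$ is a point $x\in X$ with $h(x)=v$.

**Definition 3.1 (lopsided convergence)** The bifunctions $F^\nu$ lop-converge to $F$ if the following two conditions hold.

(i) Whenever $X^\nu\ni x^\nu\to^N x\in\mathcal X$ and $y\in Y$, there are $Y^\nu\ni y^\nu\to^N y$ with
$$\limsup_{\nu\in N}F^\nu(x^\nu,y^\nu)\le F(x,y).$$

(ii) Each $x\in X$ has a sequence $X^\nu\ni x^\nu\to x$, called its *selected sequence*, such that
$$\liminf_{\nu\in N}F^\nu(x^\nu,y^\nu)\ge F(x,y)\quad\text{whenever }Y^\nu\ni y^\nu\to^N y\in\mathcal Y.$$

**Definition 3.2 (tightness)** Lop-convergence is *ancillary-tight* if, for each $x\in X$ with its selected sequence $x^\nu$ and each $\varepsilon>0$, some compact $B\subset\mathcal Y$ satisfies

$$\inf_{y\in Y^\nu\cap B}F^\nu(x^\nu,y)\le h^\nu(x^\nu)+\varepsilon\quad\text{for all large }\nu.\tag{3}$$

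It is *tight* if, in addition, for each $\varepsilon>0$ some compact $A\subset\mathcal X$ satisfies

$$\sup_{X^\nu\cap A}h^\nu\ge v^\nu-\varepsilon\quad\text{for all large }\nu.\tag{4}$$

For real-valued bifunctions, these are Definitions 4.1–4.3 of [12] with the subsequences made explicit. Convention (2) absorbs the clauses there that require divergence when $x\notin X$ or $y\notin Y$.

**Theorem 3.1 (convergence of inf-projections)**

(a) *Under Definition 3.1(i),*
$$\limsup_{\nu\in N}h^\nu(x^\nu)\le h(x)\quad\text{whenever }X^\nu\ni x^\nu\to^N x\in\mathcal X,\tag{5}$$
*and $\limsup\operatorname{hypo}h^\nu\subset\operatorname{hypo}h$.*

(b) *Under ancillary-tight lop-convergence, $h^\nu(x^\nu)\to h(x)$ along the selected sequence of each $x\in X$, and $\operatorname{hypo}h^\nu$ set-converges to $\operatorname{hypo}h$.*

(c) *Under tight lop-convergence, $v^\nu\to v$. If $v$ is finite and $x$ is a maxinf-point of $F$, then there are $\varepsilon^\nu\searrow0$ and $x^\nu\to x$ with $x^\nu\in\varepsilon^\nu\text{-}\operatorname{argmax}h^\nu$ for all large $\nu$.*

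(d) *Conversely, under ancillary-tight lop-convergence, suppose that $x^\nu\in\varepsilon^\nu\text{-}\operatorname{argmax}h^\nu$ for $\nu\in N$, with $\varepsilon^\nu\to^N0$ and $x^\nu\to^N x$. Then $v^\nu\to^N h(x)=v$.*

**Proof.** (a) For any $y\in Y$, the points $y^\nu$ of Definition 3.1(i) give

$$\limsup_{\nu\in N}h^\nu(x^\nu)\le\limsup_{\nu\in N}F^\nu(x^\nu,y^\nu)\le F(x,y).$$

Taking the infimum over $y\in Y$ gives (5). If $\operatorname{hypo}h^\nu\ni(x^\nu,\alpha^\nu)\to^N(x,\alpha)\in\mathcal X\times\mathbb R$, then $\alpha\le h(x)$ by (5). Hence $x\in X$ and $(x,\alpha)\in\operatorname{hypo}h$.

(b) Let $\alpha<h(x)$ be real, let $\varepsilon>0$, and take $B$ as in (3). For all large $\nu$ we have $F^\nu(x^\nu,\cdot)\ge\alpha$ on $Y^\nu\cap B$. Otherwise, compactness would provide points $Y^\nu\ni y^\nu\to^N y$ with $F^\nu(x^\nu,y^\nu)<\alpha$, and Definition 3.1(ii) would give $h(x)\le F(x,y)\le\alpha$. By (3), therefore, $h^\nu(x^\nu)\ge\alpha-\varepsilon$ for all large $\nu$. As $\alpha$ and $\varepsilon$ are arbitrary, $\liminf h^\nu(x^\nu)\ge h(x)$, and (5) gives $h^\nu(x^\nu)\to h(x)$.

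Each $(x,\beta)\in\operatorname{hypo}h$ is thus the limit of the points $(x^\nu,\min\{\beta,h^\nu(x^\nu)\})$, which lie in $\operatorname{hypo}h^\nu$ for large $\nu$. With (a), this is set-convergence.

(c) Consider the bifunctions

$$G^\nu(0,x):=-h^\nu(x)\ \text{ on }\{0\}\times X^\nu,\qquad G(0,x):=-h(x)\ \text{ on }\{0\}\times X,$$

whose first variable ranges over a one-point space. They satisfy Definition 3.1(i) by (b), Definition 3.1(ii) by (5), and (3) by (4). Their inf-projections are $-v^\nu$ and $-v$, so (b) applied to them gives $v^\nu\to v$.

If $h(x)=v$ is finite, the gaps $\delta^\nu:=v^\nu-h^\nu(x^\nu)$ along the selected sequence of $x$ are defined and finite for large $\nu$, and tend to $0$. Take $\varepsilon^\nu:=1/\nu+\sup_{k\ge\nu}\delta^k$.

(d) By (b), $\liminf v^\nu\ge h(x')$ for every $x'\in X$. Together with (5), this gives

$$v\le\liminf_{\nu\in N}v^\nu\le\limsup_{\nu\in N}v^\nu\le\limsup_{\nu\in N}h^\nu(x^\nu)\le h(x)\le v.\qquad\square$$

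Part (a) contains [12, Theorem 4.1], part (b) contains [12, Theorem 4.2], and parts (c) and (d) contain [12, Theorem 4.3]. Several assumptions made there have dropped out. The bifunctions need not be real-valued, $h$ may be identically $-\infty$, and convergence of the values does not need $v$ to be finite. Moreover, (a) does not use Definition 3.1(ii).

## 4 Applications and Further Examples

The next statement contains [12, Proposition 5.1]. It involves only whole sequences.

**Corollary 4.1 (sufficient condition for weak consistency)** *Suppose that Definition 3.1(i) holds for $N=\mathbb N$. Then $\theta^\nu:=h^\nu$ and $\theta:=h$ satisfy (1). If these are optimality functions for $f^\nu$ and $f$, and $f^\nu$ epi-converges to $f$, then $(f^\nu,\theta^\nu)$ are weakly consistent approximations of $(f,\theta)$.*

**Proof.** Inequality (1) is (5) for $N=\mathbb N$, and the proof of (5) uses Definition 3.1(i) only for the given $N$. $\square$

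Since half of lopsided convergence suffices, applications also become shorter.

**Example 4.1 (minimax problem)** We revisit [12, Example 5.1]. Let $\varphi:\mathbb R^n\times\mathbb R^p\to\mathbb R$ and $\nabla_x\varphi$ be continuous, and let $Z\subset\mathbb R^p$ be compact. Let $Z^\nu\subset Z$ be nonempty finite sets such that every $z\in Z$ is a limit of points $z^\nu\in Z^\nu$. Put $f(x)=\max_{z\in Z}\varphi(x,z)$ and

$$F(x,y)=\max_{z\in Z}\Big\{\varphi(x,z)-f(x)+\langle\nabla_x\varphi(x,z),y-x\rangle+\tfrac12\|y-x\|^2\Big\},\qquad x,y\in\mathbb R^n.$$

Both functions are continuous. Define $f^\nu$ and $F^\nu$ in the same way, with $Z^\nu$ and $f^\nu$ in place of $Z$ and $f$. The inf-projections of $F$ and $F^\nu$ are optimality functions for $f$ and $f^\nu$ [8, Theorem 3.1.6].

Let $x^\nu\to x$, and let $z^\nu\in Z^\nu$ tend to a maximizer of $\varphi(x,\cdot)$ on $Z$. From $\varphi(x^\nu,z^\nu)\le f^\nu(x^\nu)\le f(x^\nu)$ we get $f^\nu(x^\nu)\to f(x)$, and hence epi-convergence. Furthermore,

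$$F^\nu(x^\nu,y)\le F(x^\nu,y)+f(x^\nu)-f^\nu(x^\nu)\to F(x,y).$$

Corollary 4.1 therefore applies with $y^\nu=y$, the choice made in [12]. The verification of Definition 3.1(ii), which takes up most of the example there, can be omitted.

The last two examples concern the formulation of the theorem and play no part in its proof.

**Example 4.2 (need for subsequences)** Definition 4.1 of [12] is worded for whole sequences, although the proof of Theorem 4.1 there applies it to a subsequence. For limits in $X$ and $Y$ this makes no difference. A subsequence tending to $x\in X$ can be completed with the selected sequence of $x$, and one tending to $y\in Y$ with the sequence supplied by (i).

For other limits, the subsequences are needed in both conditions. Let $\mathcal X=\mathcal Y=\{0,1\}$, $X=Y=\{0\}$, and $F(0,0)=0$. Let $E^\nu=\{0\}$ for odd $\nu$ and $E^\nu=\{0,1\}$ for even $\nu$.

- If $X^\nu=E^\nu$, $Y^\nu=\{0\}$, and $F^\nu=0$, then $(1,0)$ belongs to $\limsup\operatorname{hypo}h^\nu$ but not to $\operatorname{hypo}h$. Containment fails.
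- If $X^\nu=\{0\}$, $Y^\nu=E^\nu$, and $F^\nu(0,y)=-y$, then $h^\nu(0)$ alternates between $0$ and $-1$. Hypo-convergence fails.

A convergent whole sequence of points of $E^\nu$ is eventually $0$. Both choices thus satisfy Definition 3.1 restricted to $N=\mathbb N$. They also satisfy (3) and (4), because the spaces are compact.

**Example 4.3 (dependence of tolerances on the point)** The proof of [12, Theorem 4.3] cites [12, Theorem 3.2]. The second part of that theorem asserts, under tight epi-convergence with a finite infimum, that $\varepsilon^\nu\text{-}\operatorname{argmin}f^\nu$ set-converges to $\operatorname{argmin}f$ for a single sequence $\varepsilon^\nu\searrow0$. This implication holds in $\mathbb R^n$ [11, Theorem 3.7], but not in every metric space.

Let $\mathcal X$ consist of the nonnegative real sequences $a=(a_1,a_2,\dots)$ that tend to $0$, with the discrete metric. Put $f^\nu(a)=a_\nu$ and $f=0$ on $\mathcal X$. Convergent sequences in $\mathcal X$ are eventually constant, so $f^\nu$ epi-converges to $f$. The convergence is tight, since the zero sequence minimizes every $f^\nu$. Yet for any $\varepsilon^\nu\searrow0$, the point with $a_\nu=\varepsilon^\nu+1/\nu$ minimizes $f$ and has distance $1$ from every set $\varepsilon^\nu\text{-}\operatorname{argmin}f^\nu=\{b\in\mathcal X:b_\nu\le\varepsilon^\nu\}$.

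The statement of [12, Theorem 4.3] is unaffected. It lets the tolerances depend on the maxinf-point, and the proof of Theorem 3.1(c) gives them explicitly.

## 5 Conclusions

In arbitrary metric spaces, the convergence results of Royset and Wets for inf-projections follow directly from the definition of lopsided convergence, read along subsequences. The first condition of the definition already gives the inequality required of optimality functions. The second condition, with ancillary tightness, gives hypo-convergence by one compactness argument. Under tightness, the same statement applied over a one-point space gives convergence of the maxinf-values.
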